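# The Redundancy of One-Step Error Correction in the Generalized Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many patterns a generalized Hopfield network (GHN) of $n$ neurons can store if the patterns may be chosen freely but each must be recovered from any $r$ errors in one step. Writing the maximum as $2^{n-R}$, we prove that $R=\Theta(\log^2 n)$ for every fixed $r\ge1$, and that $R=\Theta(r^2\log(n/r^2))$ for $n^a\le r\le\sqrt n/2$ and fixed $a>0$. An unrestricted decoder needs only $O(r\log n)$ redundant bits. For $r=n^{o(1)}$ we also identify the leading term. Up to arbitrarily small changes of the parameters, it is $\frac12\log_2 n$ times the least rank of an $n\times n$ matrix with unit diagonal and off-diagonal entries at most $1/(2r)$ in absolute value.

**Key words.** approximate rank, associative memory, error correction, Hopfield network, radius of attraction

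## 1. Introduction

The generalized Hopfield network (GHN) [2] is obtained from Hopfield's model [1] by dropping the symmetry of the weight matrix and keeping its zero diagonal. Ma [3] and Wu, Ma and Cheng [4] studied the probability that a random sample set can be stored in a GHN, and the latter gave the asymptotic capacity as $2(n-1)$. Specially chosen sets can be far larger. Spink [5] proved that a quadratic function on the cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima, and his proof applies to the stable states of a GHN as well. A middle layer of the cube attains this bound. Thus stability alone costs only $\frac12\log_2n+O(1)$ of the $n$ bits in a state.

A middle layer, however, cannot correct a single error. Storage with a prescribed radius of attraction has been studied through learning algorithms [6] and through volume calculations in weight space [7]. For designed patterns, Hillar and Tran [8] stored $2^{\Theta(\sqrt n)}$ cliques, each recovered from order $\sqrt n$ errors in one update. Chaudhuri and Fiete [9] obtained exponentially many robust states with auxiliary neurons and iterated dynamics. If any decoder is allowed, BCH codes correct $r$ errors at a cost of at most $r\lceil\log_2(n+1)\rceil$ bits [10]. How many bits must be given up when the decoder is one step of a GHN? We know of no earlier lower bound of larger order than the sphere-packing bound, even for $r=1$.

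In this paper we show that the cost is of order $\log^2n$ already for one error, and that it grows essentially quadratically with $r$. Section 2 states the main theorem. Section 3 contains the lemmas, which pass from matrices of low rank to networks and back. The theorem is proved in Section 4, and Section 5 concludes.

## 2. The Main Theorem

Let $Q_n=\{-1,1\}^n$, with Hamming distance $d$. A GHN is a pair $(\mathbf W,\theta)$, where $\mathbf W=(w_{ij})$ is a real $n\times n$ matrix with zero diagonal and $\theta\in\mathbb R^n$. One synchronous step is the map $F:Q_n\to Q_n$ given by

$$F(x)_i=\operatorname{Sgn}(h_i(x)),\qquad h_i(x)=\sum_jw_{ij}x_j-\theta_i,$$

where $\operatorname{Sgn}(u)$ is $1$ for $u\ge0$ and $-1$ otherwise. Throughout, $\log$ has base 2, and $c,C$ denote positive absolute constants whose values may change.

DEFINITION 1. A GHN *stores $S\subset Q_n$ with radius $r$* if $F(y)=x$ whenever $x\in S$ and $d(x,y)\le r$. The set $S$ is *$r$-storable* if some GHN $(\mathbf W,\mathbf 0)$ stores it with radius $r$.

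For $r=0$ this is storability in the sense of [4]. In the asynchronous mode, the definition says that within distance $r$ of a stored pattern every update gives the updated neuron its correct value.

DEFINITION 2. Let $M(n,r)$ be the largest size of an $r$-storable subset of $Q_n$. The *redundancy* of the GHN at radius $r$ is $R(n,r)=n-\log M(n,r)$.

Let $\rho(n,\varepsilon)$ be the least rank of a real $n\times n$ matrix with unit diagonal whose other entries are at most $\varepsilon$ in absolute value. A non-integer first argument is rounded up. This quantity is nondecreasing in $n$ and nonincreasing in $\varepsilon$.

THEOREM 1. (i) *For all large $n$ and all integers $1\le r\le\sqrt n/2$, with $\lambda=\log n/\log(2r)$,*

$$c\,r^2\lambda\log\frac n{r^2}\ \le\ R(n,r)\ \le\ C\,r^2\min\{\log n,\lambda^2\}\log\frac n{r^2}.\tag{1}$$

(ii) *Fix $0<\eta\le1/4$. For all large $n$ and all integers $1\le r\le n^{\eta/100}$,*

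$$\Big(\frac12-\eta\Big)\rho\Big(n^{1-\eta},\frac{1+\eta}{2r}\Big)\log n\ \le\ R(n,r)\ \le\ \Big(\frac12+\eta\Big)\rho\Big(n,\frac{1-\eta}{2r}\Big)\log n.\tag{2}$$

*Both lower bounds remain valid when arbitrary thresholds are allowed.*

COROLLARY 1. (a) *For fixed $r\ge1$, $R(n,r)=\Theta(\log^2n)$. For large $n$,*

$$0.21\log^2n\le R(n,1)\le2.41\log^2n.$$

(b) *For fixed $a>0$ and $n^a\le r\le\sqrt n/2$, $R(n,r)=\Theta(r^2\log(n/r^2))$.*

(c) *$M(n,r)=2^{(1-o(1))n}$ if and only if $r=o(\sqrt n)$.*

Between the ranges (a) and (b), the two sides of (1) differ by a factor $O(\sqrt{\log n})$. We do not remove this factor. By (2), doing so amounts to closing the gap in the known bounds on $\rho$ [11].

## 3. Lemmas

For a nonempty $T\subset Q_N$, we call $D(T)=N-\log|T|$ its *deficiency*. The Euclidean, maximum and Frobenius norms are written $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

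Lemmas 1 and 2 construct networks. As in spectral storage rules [12], the patterns will be approximate eigenvectors of the weight matrix. In these two lemmas $0<\delta\le1/2$ is fixed, $n$ is large in terms of $\delta$, and $1\le r\le\sqrt n$. The $n\times n$ matrix $B$ has unit diagonal and satisfies $|B_{ij}|\le(1-\delta)/(2r)$ for $i\ne j$.

Put $\Delta=2\sqrt{n\ln n}/r$. We call a nonempty $T\subset Q_n$ a *cell* if

$$\|Bx\|_\infty\le\Delta\quad\text{and}\quad\|B(x-x')\|_\infty\le\delta/2\qquad\text{for all }x,x'\in T.$$

For uniform $x\in Q_n$, Hoeffding's inequality gives $P(|\sum_{j\ne i}B_{ij}x_j|>\Delta/2)\le2n^{-2}$. Since $\Delta\ge2$, at least three quarters of the states satisfy $\|Bx\|_\infty\le\Delta$.

LEMMA 1. *If $T$ is a cell, then $R(n,r)\le D(T)+C\delta^{-2}\log n$.*

*Proof.* Let $t$ be the least integer with $t\ge24\delta^{-1}\sqrt{n\ln n}$ and $t\equiv n\pmod 2$. For fixed $x$ and uniform $\sigma\in Q_n$,

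$$P(\sigma\cdot x=t)=2^{-n}\binom n{(n+t)/2}\ge\frac{2^{-t^2/n}}{n+1}.$$

Hence for some $\sigma$ the set $S=\{x\in T:\sigma\cdot x=t\}$ has $D(S)\le D(T)+C\delta^{-2}\log n$.

Fix $x^0\in T$ and put $B'=B-(Bx^0)\sigma^{\mathrm T}/t$. Its entries differ from those of $B$ by at most $\Delta/t\le\delta/(12r)$, and $B'x=B(x-x^0)$ for $x\in S$. Let $w_{ij}=-B'_{ij}$ for $i\ne j$, and $w_{ii}=0$. For $x\in S$,

$$x_i(\mathbf Wx)_i=B'_{ii}-x_i(B'x)_i\ge1-\frac\delta{12}-\frac\delta2=1-\frac{7\delta}{12}.$$

Reversing at most $r$ coordinates changes $(\mathbf Wx)_i$ by at most $1-\delta+\delta/6$, which is smaller. So $(\mathbf W,\mathbf 0)$ stores $S$ with radius $r$. □

LEMMA 2. (i) *If $B$ has rank $k$, there is a cell $T$ with $D(T)\le1+k\log(1+8\Delta/\delta)$.*

(ii) *If $\delta=1/2$ and $B$ is the Gram matrix of $n$ vectors in $\mathbb R^k$, where $k\le n$, there is a cell $T$ with $D(T)\le Ck\log(2n/k)$.*

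*Proof.* (i) Give the range of $B$ the maximum norm. Its ball of radius $\Delta$ is covered by at most $(1+8\Delta/\delta)^k$ balls of radius $\delta/4$. Apply the pigeonhole principle to the states with $\|Bx\|_\infty\le\Delta$.

(ii) We use a Gaussian volume argument in the manner of Gluskin [13]. Write $B=U^{\mathrm T}U$, where $U$ has unit columns $u_i\in\mathbb R^k$, and let

$$Z=\{y\in\mathbb R^k:|u_i\cdot y|\le1/8\text{ for all }i\}.$$

Let $\nu_s$ be the centred Gaussian measure with covariance $s$ times the identity. Take $s=k/(128n)$. By Chebyshev's inequality, each slab defining $Z$ has $\nu_s$-measure at least $1-k/(2n)$. Šidák's inequality [14] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore $\nu_s(Z)\ge e^{-k}$.

With $s'=n/k$, comparison of densities gives $\nu_{s'}(Z)\ge(s/s')^{k/2}e^{-k}$. Since $Z=-Z$, we also have $\nu_{s'}(Z+v)\ge e^{-\|v\|^2/(2s')}\nu_{s'}(Z)$ for every $v$.

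The mean of $\|Ux\|^2$ over $Q_n$ is $n$. So at least a quarter of the states satisfy both $\|Ux\|^2\le2n$ and $\|Bx\|_\infty\le\Delta$. For each of them,

$$\nu_{s'}(Z+Ux)\ge e^{-2k}\Big(\frac{k^2}{128n^2}\Big)^{k/2}.$$

By Fubini's theorem, some point $y$ lies in $Z+Ux$ for at least this fraction of these states. Any two such states satisfy $\|B(x-x')\|_\infty\le1/4$, so they form the required cell. □

We turn to lower bounds. The first task is to remove the effect of very unequal weights. We say that $T\subset Q_N$ has *margin* $\gamma$ if there are affine functions $g_i(x)=a_i\cdot x-\tau_i$, $1\le i\le N$, such that

$$a_{ii}=0,\qquad|a_{ij}|\le1,\qquad x_ig_i(x)\ge\gamma\quad\text{for all }x\in T.\tag{3}$$

LEMMA 3. *Let $n\ge16$, and suppose that a GHN $(\mathbf W,\theta)$ stores a set $S\subset Q_n$ of deficiency $D$ with radius $r\ge1$.*

(i) *For some $N\ge cn/(D+r+\log n)$, there is a set $T\subset Q_N$ with margin $2r$ and $D(T)\le D+1$.*

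(ii) *If $r\ge\log n$ and $N=\lfloor n/16\rfloor$, there is a set $T\subset Q_N$ with margin $r$ and $D(T)\le D+1$.*

*Proof.* By lowering the thresholds slightly and then perturbing the weights, we can make all off-diagonal weights nonzero without changing $F$. For each $i$, list the neurons $j\ne i$ in a fixed order of nonincreasing $|w_{ij}|$. In the state $x$, we say that $j$ *votes* $\operatorname{Sgn}(w_{ij})x_j$ at $i$.

Let $I$ be a set of neurons and $e$ an integer with $0\le e<r$. Call $x$ *regular* if, for each $i\in I$ and each sign $v$, at most $e$ of the first $r$ neurons voting $v$ at $i$ belong to $I$. If fewer than $r$ neurons vote $v$, all of them are counted. Put $q=r-e$. We claim that for each assignment $z$ of the neurons outside $I$, the set

$$T_z=\{x_I:\ x\in S\text{ is regular and }x_{I^c}=z\}$$

has margin $2q$. Fix $i\in I$, and let $x\in S$ be regular with $x_{I^c}=z$.

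Suppose first that some vote $v$ is cast by fewer than $q$ neurons outside $I$. By regularity, fewer than $r$ neurons vote $v$ in total, and at most $e$ of them lie in $I$. Reversing all of them gives a state within distance $r$ of $x$ in which every $j\neq i$ votes $-v$. The output of neuron $i$ in that state is $x_i$. Hence $x_i$ is constant on $T_z$, and a constant function $g_i$ satisfies (3).

Otherwise, let $J$ be the shortest initial segment of the list containing at least $q$ voters of each sign from outside $I$. Its last member $j_0$ is the $q$th outside voter of some sign $v$. Put $b=|w_{ij_0}|$, and note that $J,v,b$ depend only on $i$ and $z$. If $J$ had more than $r$ voters of sign $v$, the first $r$ of them would include at most $q-1$ outside neurons, contrary to regularity. So at most $e$ neurons of $J\cap I$ vote $v$.

Reverse these neurons to obtain a state $y$. All of $J\cap I$ now votes $-v$, so

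$$\frac{h_i(y)}b=\sum_{j\in I\setminus J}\frac{w_{ij}}b\,x_j-\tau_i=:g_i(x_I),$$

where $\tau_i$ does not depend on $x_I$ and all coefficients lie in $[-1,1]$. Next reverse $q$ neurons of $J\setminus I$ that vote $x_i$. The resulting state $y'$ has $d(x,y')\le r$. Thus

$$0\le x_ih_i(y')\le x_ih_i(y)-2qb,$$

which proves the claim.

If at least half of $S$ is regular, then some $T_z$ has deficiency at most $D+1$. It remains to choose $I$ and $e$ so that this holds.

For (i), take $e=0$ and $L=\lceil8(D+2r+\log n)\rceil$. If $L\ge n$, a single neuron serves as $I$. Otherwise, consider the states in which, for some $i$ and $v$, fewer than $r$ of the first $L$ neurons vote $v$ at $i$. By Hoeffding's inequality there are at most $2ne^{-L/8}2^n\le|S|/2$ of them. The graph joining each $i$ to the first $L$ neurons of its list has at most $nL$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge n/(2L+1)$. All remaining states are regular for this $I$.

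For (ii), take $e=\lfloor r/2\rfloor$ and a uniformly random set $I$ of size $N$. If a fixed $x$ is not regular, then $I$ contains some $i$ together with $e+1$ of the first $r$ voters of some sign at $i$. This has probability at most $2n\,2^r16^{-(e+2)}\le1/2$. Hence a suitable $I$ exists. □

The next lemma handles large radii. It integrates a conditional entropy over an erasure probability, as in the area theorem of coding theory [15].

LEMMA 4. *There is an absolute constant $\gamma_0$ such that, if $T\subset Q_N$ has margin $\gamma$ and $\gamma_0\le\gamma\le\sqrt N$, then $D(T)\ge c\gamma^2\log(N/\gamma^2)$.*

*Proof.* Let $X$ be uniform on $T$, and let $H$ denote Shannon entropy. Give the coordinates independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of the labels. Averaging gives

$$D(T)=\sum_{i=1}^N\int_0^1\mathbb E_J\big[1-H(X_i\mid X_J)\big]\,dp,\tag{4}$$

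where $J$ contains each $j\ne i$ independently with probability $1-p$. A sign with mean $u$ has entropy at most $1-u^2/2$. By the Cauchy–Schwarz inequality, the integrand is therefore at least $\frac12(\mathbb E[X_if])^2$ for every function $f$ of $(J,X_J)$ with $|f|\le1$.

Let $\gamma^2/(2N)\le p\le1/2$, and put $s=\sqrt{2Np}\ge\gamma$. Choose

$$f=\tanh\bigg(\frac1s\Big(\sum_{j\in J}\frac{a_{ij}X_j}{1-p}-\tau_i\Big)\bigg).$$

By (3), $X_if\ge\tanh((\gamma+Y)/s)$, where

$$Y=\sum_{j\ne i}a_{ij}X_iX_j\Big(\frac{\mathbf 1_{j\in J}}{1-p}-1\Big).$$

Given $X$, the terms of $Y$ are independent, centred and bounded by 1, and their total variance is at most $s^2$. Thus $|Y|\le2s$ with probability at least $3/4$, and

$$\mathbb E\tanh\frac{\gamma+Y}s-\mathbb E\tanh\frac Ys\ \ge\ \frac34\tanh'(3)\,\frac\gamma s.$$

Now replace the terms of $Y$ one at a time by centred Gaussian variables of the same variances, as in Lindeberg's method. The third derivative of $\tanh$ is bounded, and the third absolute moments sum to at most $Cs^2$. So $\mathbb E\tanh(Y/s)$ changes by at most $C/s$, and after the replacement it is zero by symmetry.

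For $\gamma\ge\gamma_0$ we conclude that $\mathbb E[X_if]\ge c\gamma/s$. The integrand in (4) is thus at least $c\gamma^2/(Np)$ on the chosen range of $p$, and it is nonnegative elsewhere. Integration gives the result. □

For small radii we need an anticoncentration estimate. It follows from the Fourier method of Esseen and Halász [16].

LEMMA 5. *Let $v_1,\dots,v_k\in[-1,1]^N$, each at Euclidean distance at least $\Lambda>0$ from the span of the others. For uniform $x\in Q_N$, any real $\tau_1,\dots,\tau_k$ and any $L\ge k$,*

$$P\big(|v_l\cdot x-\tau_l|\le L\text{ for all }l\big)\le\big(6L\sqrt k/\Lambda\big)^k.$$

*Proof.* The function $\phi(u)=\int_{-1}^1(1-|t|)e^{\mathrm itu}dt$ is nonnegative, and it is at least $1/2$ on $[-1,1]$. The probability is therefore at most

$$2^k\,\mathbb E\prod_l\phi\Big(\frac{v_l\cdot x-\tau_l}L\Big)\le(2L)^k\int_{[-1/L,1/L]^k}\prod_{j=1}^N\Big|\cos\sum_l\xi_lv_{lj}\Big|\,d\xi.$$

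The arguments of the cosines lie in $[-1,1]$, where $|\cos u|\le e^{-u^2/2}$. Moreover,

$$\Big\|\sum_l\xi_lv_l\Big\|\ge\Lambda\|\xi\|_\infty\ge\Lambda\|\xi\|/\sqrt k.$$

So the integral is at most $(\sqrt{2\pi k}/\Lambda)^k$. □

The last lemma is the main step. It shows that the vectors $a_i$ of a dense set with a margin lie mostly near a subspace of small dimension. Pairing them with the rows of the covariance matrix then gives a perturbed identity matrix of low rank.

LEMMA 6. *Fix $0<\eta\le1/4$, and let $N$ be large in terms of $\eta$. If $T\subset Q_N$ has margin $\gamma\ge1$ and $D(T)\le N^{\eta/9}$, then*

$$D(T)+1\ge\Big(\frac12-\eta\Big)\rho\Big(N^{1-\eta},\frac{1+\eta}\gamma\Big)\log N.$$

*Proof.* Put $K=N^{\eta/9}$ and $\delta=\eta/8$. Let $X$ be uniform on $T$, let $m=\mathbb EX$, and write $g_i$ for $g_i(X)$. Let $\Gamma$ be the covariance matrix of $X$ with its diagonal replaced by zeros, and let $\Gamma_i$ be its $i$th row.

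*Step 1: small correlations.* The probability of an event under $X$ is at most $2^K$ times its uniform probability on $Q_N$. Hence, for $v\ne0$,

$$P(|v\cdot X|>t\|v\|)\le2^{K+1}e^{-t^2/2}.\tag{5}$$

A nonzero matrix $V$ with zero diagonal satisfies $P(|x^{\mathrm T}Vx|>t\|V\|_F)\le Ce^{-ct}$ for uniform $x$ [17, Theorem 9.23]. Integrating these tails gives

$$\mathbb E|v\cdot X|\le C\sqrt K\|v\|,\qquad\mathbb E|X^{\mathrm T}VX|\le CK\|V\|_F.$$

Take $v=m$, and take for $V$ the off-diagonal part of $\mathbb E XX^{\mathrm T}$. We obtain the usual level-one and level-two inequalities $\|m\|^2\le CK$ and $\|V\|_F\le CK$. Consequently $\|\Gamma\|_F\le CK$.

Call $i$ *good* if $|m_i|\le\delta$ and $\|\Gamma_i\|\le K^2/\sqrt N$. At most $CK/\delta^2+CN/K^2\le N/2$ indices are not good.

*Step 2: the diagonal.* Let $X'$ be an independent copy of $X$. Since $g_i$ has the sign of $X_i$,

$$a_i\cdot\Gamma_i=\operatorname{Cov}(g_i,X_i)=\mathbb E\big[\mathbf 1_{X_i\ne X_i'}(|g_i(X)|+|g_i(X')|)\big]\ge(1-|m_i|)\,\mathbb E|g_i|.$$

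We have $|g_i|\ge\gamma$ and $\|a_i\|\le\sqrt N$. So every good $i$ satisfies

$$a_i\cdot\Gamma_i\ge(1-\delta)\gamma,\qquad\mathbb E|g_i|\le2K^2.\tag{6}$$

*Step 3: the off-diagonal entries.* Fix a good $i$, and suppose that $|\operatorname{Cov}(g_i,X_j)|>\delta$ for exactly $s\ge1$ indices $j$. Let $v$ carry the signs of these covariances at those indices and vanish elsewhere. Put $Y=v\cdot(X-m)$.

By (5) and the bound on $\|m\|$, we have $|Y|\le C\sqrt{Ks}$ outside an event of probability at most $N^{-3}$. Always $|Y|\le2N$, and $|g_i|\le\mathbb E|g_i|+2N\le3N$. Thus

$$\delta s\le\mathbb E[g_iY]\le CK^2\sqrt{Ks}+6/N,$$

which gives $s\le CK^5/\delta^2$.

By Turán's theorem, there is a set $I$ of good indices with $|I|\ge N/K^6\ge N^{1-\eta}$ such that $|\operatorname{Cov}(g_i,X_j)|\le\delta$ for all distinct $i,j\in I$. Since $\operatorname{Cov}(g_i,X_j)=a_i\cdot\Gamma_j+a_{ij}\operatorname{Var}X_j$, it follows that

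$$|a_i\cdot\Gamma_j|\le1+\delta\qquad(i,j\in I,\ i\ne j).\tag{7}$$

*Step 4: the rank.* Put $\Lambda=\sqrt N/K^3$. For a set $A$ of good indices, let $\operatorname{vol}(A)$ be the $|A|$-dimensional volume of the parallelepiped spanned by $(a_i)_{i\in A}$, with $\operatorname{vol}(\emptyset)=1$. Choose $A$ to maximize $\operatorname{vol}(A)/\Lambda^{|A|}$. Let $k=|A|$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. Comparing $A$ with the sets obtained by deleting or adding one index shows that:

- each $a_i$ with $i\in A$ is at distance at least $\Lambda$ from the span of the others;
- $\|a_i-\Pi a_i\|\le\Lambda$ for every good $i$.

Select $k'=\min\{k,\lfloor K^2\rfloor\}$ indices from $A$. By (6) and Markov's inequality, at least half of $T$ satisfies $|g_i|\le4K^4$ at all the selected indices. Lemma 5 gives

$$2^{-D(T)-1}\le\big(24K^8/\sqrt N\big)^{k'}\le N^{-(1/2-\eta)k'}.$$

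Since $D(T)\le K$, this forces $k'<\lfloor K^2\rfloor$. Hence $k'=k$, and

$$D(T)+1\ge(1/2-\eta)\,k\log N.\tag{8}$$

Finally, consider the matrix with entries $(\Pi a_i)\cdot\Gamma_j$, $i,j\in I$. Its rank is at most $k$, and its entries differ from $a_i\cdot\Gamma_j$ by at most $\Lambda K^2/\sqrt N=1/K\le\delta$. By (6) and (7), its diagonal entries are at least $(1-2\delta)\gamma$, and its other entries are at most $1+2\delta$ in absolute value. Divide each row by its diagonal entry. As $(1+2\delta)/(1-2\delta)\le1+\eta$, we obtain $k\ge\rho(N^{1-\eta},(1+\eta)/\gamma)$. Together with (8), this proves the lemma. □

## 4. The Proof of the Main Theorem

We first recall the known bounds on perturbed identity matrices. Alon [11] proved that

$$\rho(n,\varepsilon)\ge\frac{c\log n}{\varepsilon^2\log(1/\varepsilon)}\qquad(n^{-1/2}\le\varepsilon<1/4).\tag{9}$$

For any $\varepsilon<1$, the rows of a matrix attaining $\rho(n,\varepsilon)$ are $(1-\varepsilon)$-separated points in the unit ball of its row space under the maximum norm. Comparison of volumes gives

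$$\rho(n,\varepsilon)\ge\frac{\log n}{\log(1+2/(1-\varepsilon))}.\tag{10}$$

In the other direction, there are $n$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/(4r)$ in absolute value in each of three cases.

1. For $k=n$, take an orthonormal basis.
2. For $k=\lceil64r^2\ln n\rceil$, take normalized random sign vectors and apply Hoeffding's inequality.
3. For $k=p^2$, where $p$ is a prime with $4r\lceil\lambda\rceil\le p\le8r\lceil\lambda\rceil$, follow DeVore [18]. There are at least $n$ polynomials over $\mathbb F_p$ of degree less than $\lceil\lambda\rceil$. The normalized indicator vectors of their graphs have inner products between $0$ and $\lceil\lambda\rceil/p$.

*Proof of Theorem 1.* We prove the upper bounds first.

The smallest of the three dimensions above satisfies

$$r^2\le k\le\min\{n,\ Cr^2\log n,\ Cr^2\lambda^2\}.$$

Apply Lemmas 1 and 2(ii) to the corresponding Gram matrix, with $\delta=1/2$. This gives

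$$R(n,r)\le Ck\log(2n/k)+C\log n.$$

We have $\log(2n/k)\le2\log(n/r^2)$ and $\log n\le Cr^2\log(n/r^2)$, so the upper bound in (1) follows.

Next take $\delta=\eta$ and a matrix $B$ attaining $k=\rho(n,(1-\eta)/(2r))$. Lemmas 1 and 2(i) give

$$R(n,r)\le1+k\log\big(1+16\eta^{-1}\sqrt{n\ln n}\big)+C\eta^{-2}\log n.$$

By (10), $k\ge c\log n$. The right-hand side is therefore $(\frac12+o(1))k\log n$, which proves the upper bound in (2).

For the lower bounds, let $S$ be a largest set stored with radius $r$ by any GHN, thresholds allowed. Put $D=D(S)$, so that $D\le R(n,r)$.

Suppose that $r\le n^a$, where $a=\eta/100$. The upper bound in (1) gives $D\le n^{3a}$. By Lemma 3(i), there is a set $T\subset Q_N$ with margin $2r$ such that

$$N\ge n^{1-4a},\qquad D(T)\le D+1\le N^{\eta/18}.$$

Apply Lemma 6 with $\eta/2$ in place of $\eta$. Since $N^{1-\eta/2}\ge n^{1-\eta}$, the monotonicity of $\rho$ yields

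$$D+2\ge\frac{1-\eta}2\,(1-4a)\,\rho\Big(n^{1-\eta},\frac{1+\eta}{2r}\Big)\log n.$$

The coefficient is at least $\frac12-0.52\eta$, and $\rho\ge1$. For large $n$ this proves the lower bound in (2).

It remains to prove the lower bound in (1). If $r\le n^{1/400}$, the bound just proved, with $\eta=1/4$, gives

$$D\ge\frac14\,\rho\Big(n^{3/4},\frac5{8r}\Big)\log n\ge c\,r^2\lambda\log n.$$

Here we used (9) for $r\ge3$ and (10) for $r\le2$.

If $n^{1/400}<r\le\sqrt n/8$, then $\lambda\le400$ and $r\ge\max\{\log n,\gamma_0\}$. Lemmas 3(ii) and 4 give

$$D+1\ge c\,r^2\log\frac{\lfloor n/16\rfloor}{r^2},$$

and hence $D\ge c\,r^2\lambda\log(n/r^2)$.

If $\sqrt n/8<r\le\sqrt n/2$, then $S$ is also stored with radius $\lfloor\sqrt n/8\rfloor$. The preceding argument gives $D\ge cn$, which suffices. □

*Proof of Corollary 1.* The orders of magnitude in (a) and (b) are read off from (1).

For $r=1$, letting $\eta\to0$ in (2) and using (10) gives

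$$\liminf_{n\to\infty}\frac{R(n,1)}{\log^2n}\ge\frac1{2\log5}>0.21.$$

For $0<\varepsilon\le1/2$ and a unit vector $v\in\mathbb R^k$, the set $\{u:|u\cdot v|>\varepsilon\}$ occupies at most a fraction $2(1-\varepsilon^2)^{k/2}$ of the unit sphere. Choosing unit vectors greedily shows that $\rho(n,\varepsilon)\le\lceil2\log(2n)/\log(1/(1-\varepsilon^2))\rceil$. So (2) gives

$$\limsup_{n\to\infty}\frac{R(n,1)}{\log^2n}\le\frac1{\log(4/3)}<2.41.$$

For (c), the upper bound in (1) is $O(\sqrt n\log^2n)$ when $r\le n^{1/4}$, and $O(r^2\log(n/r^2))$ otherwise. Both are $o(n)$ if $r=o(\sqrt n)$. If $r/\sqrt n$ is bounded away from zero along a subsequence, then so is $R(n,r)/n$, by (b) and monotonicity in $r$. □

## 5. Conclusion

We have estimated the number of bits that a GHN must give up in order to correct $r$ errors in one step. This number is $\frac12\log n+O(1)$ for $r=0$, of order $\log^2n$ for each fixed $r\ge1$, and of order $r^2\log(n/r^2)$ for polynomially large $r\le\sqrt n/2$. For subpolynomial radii, every network of small redundancy yields a perturbed identity matrix of low rank, and each unit of rank costs about $\frac12\log n$ bits. Conversely, every such matrix yields a network at the same cost. The leading constant and the exact order at intermediate radii are thereby reduced to the corresponding open questions about $\rho(n,\varepsilon)$.

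## References

[1] Hopfield, J. J.: Neural networks and physical systems with emergent collective computational abilities, *Proc. Nat. Acad. Sci. USA*, **79** (1982), 2554–2558.

[2] Ma, J.: The stability of the generalized Hopfield networks in randomly asynchronous mode, *Neural Networks*, **10** (1997), 1109–1116.

[3] Ma, J.: The asymptotic memory capacity of the generalized Hopfield network, *Neural Networks*, **12** (1999), 1207–1212.

[4] Wu, J., Ma, J. and Cheng, Q.: Further results on the asymptotic memory capacity of the generalized Hopfield network, *Neural Processing Letters*, **20** (2004), 23–38.

[5] Spink, H.: Local maxima of quadratic Boolean functions, arXiv:1310.1570.

[6] Ma, J.: The object perceptron learning algorithm on generalised Hopfield networks for associative memory, *Neural Comput. Appl.*, **8** (1999), 25–32.

[7] Viswanathan, R. R.: The number of direct attractors in discrete state neural networks, *J. Phys. I France*, **4** (1994), 675–680.

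[8] Hillar, C. and Tran, N. M.: Robust exponential memory in Hopfield networks, *J. Math. Neurosci.*, **8** (2018), article 1.

[9] Chaudhuri, R. and Fiete, I.: Associative content-addressable networks with exponentially many robust stable states, arXiv:1704.02019.

[10] MacWilliams, F. J. and Sloane, N. J. A.: *The Theory of Error-Correcting Codes*, North-Holland: Amsterdam, 1977.

[11] Alon, N.: Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18** (2009), 3–15.

[12] Venkatesh, S. S. and Psaltis, D.: Linear and logarithmic capacities in associative neural networks, *IEEE Trans. Inform. Theory*, **35** (1989), 558–568.

[13] Gluskin, E. D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR Sbornik*, **64** (1989), 85–96.

[14] Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, **62** (1967), 626–633.

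[15] Ashikhmin, A., Kramer, G. and ten Brink, S.: Extrinsic information transfer functions: model and erasure channel properties, *IEEE Trans. Inform. Theory*, **50** (2004), 2657–2673.

[16] Halász, G.: Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.*, **8** (1977), 197–211.

[17] O'Donnell, R.: *Analysis of Boolean Functions*, Cambridge University Press: Cambridge, 2014.

[18] DeVore, R. A.: Deterministic constructions of compressed sensing matrices, *J. Complexity*, **23** (2007), 918–925.
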